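# Lasting trust and lasting doubt: Unequal meeting rates can override risk dominance between locally stable conventions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the trust model of Meylahn, den Boer and Mandjes on networks. Identical agents meet in pairs, play a coordination game with random payoffs, and learn by an exponential moving average. Meetings are mutual, but different pairs may meet at different rates. We assume that the probability of trusting is a Lipschitz function of the belief, strictly between zero and one at interior beliefs. We also assume that both conventions are locally stable: one observed deviation provokes, on average, fewer than one in return. This puts no limit on how strongly either convention is risk dominant.

We prove that there is then a periodic lattice network, of a dimension depending on the game and the learning rate, on which both high trust and low trust last forever, even if agents make rare mistakes. Without mistakes, every connected graph of uniformly subexponential growth admits meeting rates under which a bounded group, starting near either convention, converts the whole population with high probability. Other rates make the expected consensus time exponential in the diameter, and hence in the population size on a path. The rates are specially constructed and very unequal, but come from a finite set that does not depend on the population size.

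**MSC2020.** Primary: 91A22, 60K35. Secondary: 91A26, 91D15.

**When people interact locally, standard models predict that the safer convention wins. We show that this can fail for agents who learn from their own encounters, provided both conventions resist isolated deviations. The reason is that a chain of progressively less frequent meetings acts as a diode. It passes either convention forward and almost never passes it back, although both participants learn from every meeting. Networks built from such chains can protect a convention that the payoffs strongly oppose.**

## I. Introduction

Can two societies of identical people, facing identical incentives, differ permanently in how much they trust? Meylahn, den Boer and Mandjes [1] posed this question in a coordination game with random payoffs and exponentially fading memory. They proved that a finite population ends in universal trust or universal doubt. Their simulations of fully mixed populations suggest that the payoffs settle the outcome once the population is large. They also asked about long-lived disagreement on networks, and about how the graph determines the convergence time.

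For local interaction the literature suggests a clear answer. Rare mistakes select the risk dominant action, meaning the best reply to even odds [2, 3], and on a ring they do so quickly [4]. Log-linear learning with summed payoffs is the Glauber dynamics of a ferromagnet [5]. On a lattice it has a single phase whenever one action is strictly risk dominant [6]. Under best replies to all neighbors, a risk dominated action cannot spread from a finite group through an infinite network of bounded degree [7]. Under log-linear learning, slow convergence requires large cuts in the graph [8], which a path does not have.

We show that these conclusions can fail for the learners of [1] when pairs meet at unequal rates. We assume regular payoff distributions and local stability of both conventions (Assumption 1), but no bound on the risk advantage of either.

- Theorem 1 gives a periodic network with a high-trust and a low-trust stationary state, both of which survive rare mistakes. One network serves a whole band of payoff distributions. Its dimension depends on the band and the learning rate, and can be two for moderately balanced games.
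- Theorem 2 concerns the model without mistakes, on any graph of sufficiently slow growth. For suitable rates, a bounded group can spread either convention, so chance matters at every population size. For other rates, consensus takes exponentially long, even on a path.

Two phases that persist over an open set of parameters are known from Toom's automaton [9, 10], whose rule has directed dependence built in. We borrow its error-correcting geometry in the form studied in bootstrap percolation [11–13]. Our contribution is to produce directed dependence, strong enough to beat any given payoff bias, from identical agents and mutual meetings.

The mechanism resembles transport by a nonuniform temperature [14, 15]. One-way bridges in undirected graphs have been observed for threshold contagion [16], and edge weights have been designed to amplify selection in the Moran process [17]. State-dependent mistakes can select either convention [18], but our mistakes have the same probability everywhere. Related selection results treat static random utility games on networks [19] and discounted stochastic fictitious play [20].

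Section II sets up the model and Section III contains the theorems and proofs. Section IV works out a family of games, and Section V lists what remains open.

## II. Model

A *network* is a connected graph with at least two vertices and bounded degrees, carrying bounded rates $w_{ij}=w_{ji}>0$ on its edges. Agents $i$ and $j$ meet at the times of a Poisson clock of rate $w_{ij}$, and the clocks are independent. On a finite complete graph with equal rates, the sequence of meetings is that of [1]. A network is *$d$-periodic* if its vertex set is $\mathbb Z^d\times\{1,\dots,n\}$ for some $n$, and its edges and rates are invariant under translations of $\mathbb Z^d$.

Agent $i$ believes that an opponent trusts with probability $x_i\in[0,1]$. At a meeting, each participant independently draws payoffs with $\pi_{TT}>\pi_{DT}$ and $\pi_{DD}>\pi_{TD}$. The first index is the agent's own action, trust or doubt. The myopic best reply is to trust when

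$$x_i\ge Z:=\frac{\pi_{DD}-\pi_{TD}}{\pi_{TT}-\pi_{DT}+\pi_{DD}-\pi_{TD}} .$$

So the agent intends to trust with probability $F(x_i)$, where $F$ is the distribution function of $Z$. Each intended action is reversed by mistake, independently, with probability $\varepsilon\in[0,1/2]$. In [1], $\varepsilon=0$. Both participants then update by

$$x_i\mapsto \bar\alpha x_i+\alpha\,\mathbb 1\{\text{the opponent trusted}\},\qquad \alpha\in(0,1),\quad \bar\alpha:=1-\alpha .$$

The process is well defined on infinite networks, since almost surely only finitely many meetings can affect a given agent by a given time.

**Assumption 1 (Both conventions are locally stable).** We are given Lipschitz distribution functions $F_-\le F_+$ with $F_\pm(0)=0$, $F_\pm(1)=1$ and $0<F_\pm<1$ on $(0,1)$. The two *responses* $\varphi_D(y):=F_+(y)$ and $\varphi_T(y):=1-F_-(1-y)$ satisfy

$$R:=\max_{\varphi\in\{\varphi_D,\varphi_T\}}\ \sum_{k\ge0}\varphi(\alpha\bar\alpha^k)<1 .$$

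A continuous distribution function $F$ is *admissible* if $F_-\le F\le F_+$. A single game corresponds to $F_-=F_+$.

The sum is the expected number of deviations by an agent who is sure of a convention, sees one deviation, and then sees only conformity. It involves only beliefs within $\alpha$ of $0$ or $1$. In particular, for $\alpha<1/2$ it allows any value of $F(1/2)$ in $(0,1)$.

Let $L$ be a Lipschitz constant for both responses. For independent Bernoulli($m$) variables $B_k$, define

$$G(m):=\max_{\varphi\in\{\varphi_D,\varphi_T\}}\mathbb E\,\varphi\Big(\alpha\sum_{k\ge0}\bar\alpha^kB_k\Big).$$

This bounds the long-run deviation probability of an agent whose opponents deviate independently with probability $m$. (Such Bernoulli convolutions also arise in the opinion model of [21].) The function $G$ is continuous and nondecreasing. Conditioning on the first $k$ with $B_k=1$ gives

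$$G(m)\le m\sum_{k\ge0}\big(\varphi(\alpha\bar\alpha^k)+L\bar\alpha^{k+1}m\big)\le m\,(R+Lm/\alpha), \tag{1}$$

where $\varphi$ attains the maximum.

## III. Asymptotic analysis

We begin with the two theorems. Four lemmas follow, and the theorems are proved at the end of the section.

**Theorem 1 (Both conventions can last forever).** *Suppose Assumption 1 holds, and let $d\ge2$ satisfy*

$$G(m)<m\quad\text{for all }0<m\le\frac1{d+1}. \tag{2}$$

*For every $\gamma\in(0,1/2)$ there are a $d$-periodic network and $\varepsilon_0>0$ with the following property. For every admissible $F$, every $\varepsilon\le\varepsilon_0$, every agent $i$ and all $t\ge0$,*

$$\mathbb E[x_i(t)\mid \boldsymbol x(0)=\boldsymbol 1]\ge1-\gamma,\qquad \mathbb E[x_i(t)\mid \boldsymbol x(0)=\boldsymbol 0]\le\gamma .$$

*In particular, there are two distinct stationary distributions.*

By (1), condition (2) holds whenever $d+1>L/(\alpha(1-R))$. So the theorem applies, in some dimension, whenever Assumption 1 holds.

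**Theorem 2 (A bounded group can decide).** *Suppose Assumption 1 holds and $\varepsilon=0$. Fix $\gamma\in(0,1)$ and $M,\zeta\ge1$ with $\zeta R<1$. There are a finite set $\mathcal W\subset(0,\infty)$, an integer $\ell$, and constants $\xi\in(0,\alpha)$ and $c,C>0$ such that the following holds. Take any connected graph with at least two vertices whose balls of radius $k$ contain at most $M\zeta^k$ vertices, for all $k$.*

*(i) For each vertex $o$, the edges can be given rates in $\mathcal W$ with this property, for every admissible $F$ and either convention. If all agents within distance $\ell$ of $o$ start with beliefs within $\xi$ of that convention, then with probability at least $1-\gamma$ every agent eventually follows it forever.*

*(ii) Suppose the graph has $N<\infty$ vertices, and let $o,o'$ be at distance $r>2\ell$. The edges can be given rates in $\mathcal W$ with this property, for every admissible $F$. If the agents within distance $\ell$ of $o$ start within $\xi$ of $1$, and those within distance $\ell$ of $o'$ start within $\xi$ of $0$, then*

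$$\mathbb P\big(\boldsymbol x\text{ enters }[0,\xi]^N\cup[1-\xi,1]^N\text{ by time }t\big)\le\gamma+Cte^{-cr}.$$

*In both parts the remaining initial beliefs are arbitrary.*

The growth condition covers paths, rings and grids of any fixed dimension. With independent uniform initial beliefs, as in [1], the required starting events have probability bounded below independently of $N$. Under the rates in (i), trust and doubt therefore both win with probability bounded away from zero. Under the rates in (ii), the expected consensus time on a path grows at least exponentially in $N$.

**Notation for the proofs.** We treat one convention at a time, and say that an action *conforms* to it or *deviates*. Put $y_i=x_i$ for doubt and $y_i=1-x_i$ for trust, so that the convention is $\boldsymbol y=\boldsymbol 0$. An agent intends to deviate with probability at most $\varphi(y_i)$, where $\varphi$ is the corresponding response.

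We generate actions by comparing deviation probabilities with independent uniform variables. Using the same clocks and uniforms gives a monotone coupling: raising the initial state, the response, or the observations supplied from outside can only raise later beliefs and add deviations.

In Lemmas 1–3 the agents use $\varphi$ itself and make no mistakes. All choices are made to work for both responses. We write $|\boldsymbol y|=\sum_i|y_i|$, and $\boldsymbol e_v$ for the unit vector at agent $v$. For an isolated finite network, set

$$u(\boldsymbol y):=\mathbb P_{\boldsymbol y}(\boldsymbol y(t)\not\to\boldsymbol 0),\qquad \Delta(\boldsymbol y):=\min\{|\boldsymbol y|,|\boldsymbol 1-\boldsymbol y|\},\qquad \psi(\boldsymbol y):=\mathbb E_{\boldsymbol y}\int_0^\infty\Delta(\boldsymbol y(t))\,dt .$$

### A. Fast groups settle between outside meetings

The convergence in part (b) below is the absorption theorem of [1]. We use the idea of its proof to obtain the bound on $\psi$ as well.

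**Lemma 1 (Coupling and absorption).** *Consider a finite network.*

*(a) Coupled copies started from $\boldsymbol y$ and $\boldsymbol y'$ take the same actions forever with probability at least $1-L|\boldsymbol y-\boldsymbol y'|/\alpha$. This also holds if both receive the same outside observations. In particular, $u$ is $L/\alpha$-Lipschitz, with $u(\boldsymbol 0)=0$ and $u(\boldsymbol 1)=1$.*

*(b) The isolated process converges almost surely to $\boldsymbol 0$ or $\boldsymbol 1$. Moreover, $\psi(\boldsymbol y)\le C|\boldsymbol y|$ for a constant $C$ that may depend on the network.*

*Proof.* (a) While all actions agree, the two beliefs of agent $i$ differ by $\bar\alpha^k|y_i-y_i'|$ after $k$ of its meetings. Its next actions differ with probability at most $L$ times this. Sum over $i$ and $k$. If no actions ever differ, the distance between the copies tends to zero.

(b) Let there be $N$ agents, and suppose some $y_i\le1/2$. Consider the event that, during the first time unit, the only meetings are one along each edge of a spanning tree, in order away from $i$, and that the agent nearer to $i$ conforms in each. Along this sweep, every agent already reached has belief at most $1-b$, where $b=\bar\alpha^N\min\{\alpha,1/2\}$. The event therefore has probability bounded below. After it, nobody ever deviates with probability at least

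$$\prod_{k\ge0}\big(1-\varphi(\bar\alpha^k(1-b))\big)^N>0 .$$

If all $y_i>1/2$, exchange the roles of the two actions. Hence, from every state, all actions after time $1$ coincide with probability at least some $c_0>0$.

Divide time into attempts. An attempt consists of one time unit, followed by a wait until both actions have been played during that wait. Each attempt is endless with conditional probability at least $c_0$. This proves convergence, and the expected number of attempts is at most $1/c_0$.

During a wait, $\Delta\le\sum_i\bar\alpha^{N_i}$, where $N_i$ counts the meetings of $i$ since the wait began. The time integral of this bound has finite mean, so $\psi$ is bounded.

Finally, until the first deviation every meeting multiplies its participants' beliefs by $\bar\alpha$. By (a), a deviation ever occurs with probability at most $L|\boldsymbol y|/\alpha$. Thus $\psi(\boldsymbol y)\le C'|\boldsymbol y|+(L|\boldsymbol y|/\alpha)\sup\psi$. ∎

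We use the following consequence twice and call it *rounding*. Let a fixed finite network $H$, with a fixed initial state, be part of a finite system. Suppose its first $K$ outside meetings are separated from each other and from time zero by gaps tending to infinity. Just before each of them, move the state of $H$ to the nearer corner.

The rounded $H$ begins each gap in one of finitely many states $\boldsymbol y$. By (b), the distance moved tends to zero in mean, and the corner chosen is $\boldsymbol 1$ with probability $u_H(\boldsymbol y)+o(1)$. Applying (a) once for each rounding shows that, with probability tending to one, rounding changes no action at any time.

### B. One-way influence is possible

For a vertex $v$ of a rooted tree, let $|v|$ denote its depth.

**Lemma 2 (Diodes).** *Fix $\rho\in(R,1)$ and $B<\infty$. There is $q\in(0,1)$ such that every finite tree with root $a$, at least two vertices, and $\sum_v\rho^{|v|}\le B$ admits positive rates for which*

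$$u(\boldsymbol 1-\alpha\boldsymbol e_a)\le1-q,\qquad u(\alpha\boldsymbol e_v)<\rho^{\max\{1,|v|\}}\quad\text{for all }v. \tag{3}$$

We call such a weighted tree a *diode*, and $a$ its *head*. One contrary observation at the head converts the entire tree with probability at least $q$. One contrary observation at depth $k$ does so with probability less than $\rho^k$. The same rates work for both conventions, and $q$ does not depend on the height of the tree.

*Proof.* Let $H$ be a finite network. Form $H'$ by joining a new leaf to $v\in H$ at rate $\delta$, and put $\eta=u_H(\alpha\boldsymbol e_v)$. If the leaf has initial belief $z$, we claim that

$$\liminf_{\delta\to0}\big(1-u_{H'}(\boldsymbol y,z)\big)\ge\big(1-u_H(\boldsymbol y)\big)\prod_{k\ge0}\big(1-\eta\,\varphi(\bar\alpha^kz)\big). \tag{4}$$

Round $H$ before the first $K+1$ meetings on the new edge. At the first of them, $H$ is at $\boldsymbol 0$ with probability $1-u_H(\boldsymbol y)+o(1)$. As long as $H$ is at $\boldsymbol 0$ at these meetings, $v$ conforms. The leaf then enters meeting $k+1$ with belief $\bar\alpha^kz$.

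If the leaf conforms, $H$ stays at $\boldsymbol 0$. If it deviates, $H$ is at $\boldsymbol 1$ at the next meeting with probability $\eta+o(1)$. From the state $(\boldsymbol 0,\bar\alpha^Kz)$, Lemma 1(a) gives convergence to $\boldsymbol 0$ with probability at least $1-L\bar\alpha^K/\alpha$, whatever $\delta$ is. Letting $\delta\to0$ and then $K\to\infty$ proves (4).

We now grow the tree, starting with the root and one child joined at rate $1$. From $\alpha\boldsymbol e_v$, the probability that anyone ever deviates is at most $R<\rho$. From $\boldsymbol 1-\alpha\boldsymbol e_a$, the root conforms at the first meeting with positive probability. Both beliefs are then below one, and with positive probability nobody deviates again. So (3) holds for this pair, with some $q_0>0$ in place of $q$.

Add the remaining vertices one at a time in order of depth. When a child is attached to $v$, inequality (4) has three consequences.

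- With $z=0$, it shows that the strict bounds in (3) for the old vertices persist for small $\delta$.
- With $\boldsymbol y=\boldsymbol 0$ and $z=\alpha$, it gives $\limsup u_{H'}(\boldsymbol 0,\alpha)\le R\eta<\rho^{|v|+1}$. This is the bound for the new vertex.
- With $z=1$, the product in (4) is at least $\exp\big(-L\rho^{|v|}/(\alpha(1-\rho))\big)$. Here we use $\sum_k\varphi(\bar\alpha^k)\le L/\alpha$ and $1-s\ge e^{-s/(1-\rho)}$ for $0\le s\le\rho$.

Choose $\delta$ so small that the strict bounds hold and that $1-u(\boldsymbol 1-\alpha\boldsymbol e_a)$ is multiplied by at least the square of this exponential. Once all vertices have been added, (3) holds with

$$q=q_0\exp\Big(-\frac{2LB}{\alpha\rho(1-\rho)}\Big).\qquad\text{∎}$$

### C. One deviating input can be filtered out

A *gate* is a weighted path $g_1,\dots,g_k$ together with $d+1$ input edges at $g_1$. Along these edges, $g_1$ observes actions supplied from outside.

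**Lemma 3 (Gates).** *Assume (2). For all $\nu,\tau>0$ there is a gate which, started from $\boldsymbol 1$, has the following properties.*

*(a) If any one input always deviates and the others always conform, then $\mathbb E\,\varphi(y_{g_k}(\tau))\le\nu$.*

*(b) If all inputs always conform, then $\mathbb E|\boldsymbol y(\tau)|\le\nu$.*

*Proof.* Put $m_0=1/(d+1)$ and $m_{k+1}=(m_k+G(m_k))/2$. By (2) and continuity, $G(m_k)<m_{k+1}$ and $m_k\downarrow0$. For each $k\ge1$ we construct a gate of length $k$ and a time $\tau_k$ for which the expectation in (a) is at most $m_k$.

If an agent's last $K$ observations are dominated by independent Bernoulli($m$) variables, its expected response is at most $G(m)+L\bar\alpha^K$. For $k=1$ it therefore suffices to give all inputs rate $1$ and take $\tau_1$ large.

Given the gate of length $k$, attach $g_{k+1}$ at rate $\delta$ and put $\tau_{k+1}=s/\delta$. Take $K$ large, then $s$ large, then $\delta$ small. With probability as close to one as we wish, the new edge has at least $K$ meetings by time $\tau_{k+1}$, all more than $\tau_k$ apart from each other and from time zero.

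Condition on such meeting times. At each of them, the action of $g_k$ is dominated by the one it would take had the shorter gate been reset to $\boldsymbol 1$ a time $\tau_k$ earlier. These hypothetical actions use disjoint time intervals. They are thus independent, and each deviates with probability at most $m_k$. The expected response of $g_{k+1}$ is at most $G(m_k)$ plus an arbitrarily small error, which completes the induction.

Fix $k$ with $m_k\le\nu$. If all inputs conform, the sweep in Lemma 1(b) can be started from an input, whatever the state. Repeating it shows that there are almost surely only finitely many deviations. Hence (b) holds at all large times. Running longer preserves (a), since $\boldsymbol 1$ is the largest state. Finally, multiply all rates by a common factor to make the running time equal to $\tau$. ∎

### D. Rare faults do not spread

Let $h_1,\dots,h_d$ be the unit vectors of $\mathbb Z^d$, and put $h_0=-(h_1+\dots+h_d)$. For $A\subset\mathbb Z^d\times\mathbb Z$, let $[A]$ be the smallest superset of $A$ that contains $(z,k)$ whenever it meets $\{z+h_j\}\times\{k-1,k\}$ for two distinct values of $j$.

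**Lemma 4 (Closure of a sparse set).** *There is a function $f_d$, with $f_d(p)\to0$ as $p\to0$, such that the following holds. Suppose a random set $A$ contains each point with probability at most $p$, and its restrictions to sets at sup-distance greater than one are independent. Then each point lies in $[A]$ with probability at most $f_d(p)$.*

*Proof.* By Liggett, Schonmann and Stacey [22], $A$ is dominated by a product measure whose density depends only on $p$ and $d$, and tends to zero with $p$.

We then use [12, Theorem 2.1], which states the following. Take finitely many finite nonempty sets $X\subset\mathbb Z^{d+1}\setminus\{0\}$, called rules. Repeatedly add a point $w$ whenever $w+X$ is already present for some rule. Call a direction $v$ stable if no rule lies in $\{w:\langle w,v\rangle<0\}$. If every hemisphere contains a nonempty open set of stable directions, then under a product measure of density $p$ the origin belongs to the closure with probability $O(p^{2/3})$.

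Our rules are $\{(h_i,-s),(h_j,-s')\}$ with $i\ne j$ and $s,s'\in\{0,1\}$. Define $v_j\in\mathbb R^d$ by $\langle h_i,v_j\rangle=1$ for all $i\ne j$. Every rule contains a point having positive inner product with $(v_j,0)$. So all directions close to that of $(v_j,0)$ are stable.

Moreover, $\langle h_j,v_j\rangle=-d$, which gives $\sum_jv_j=0$. Every closed hemisphere therefore contains one of these $d+1$ directions, and its interior contains a nonempty open set of stable directions. ∎

### E. Proof of Theorem 1

**The network.** Fix $\rho\in(R,1)$, and take $q$ from Lemma 2 with $B=1/(1-\rho)$. This $q$ serves paths of every length rooted at an end. For a small $p\in(0,1)$, choose in order:

1. $t_*\ge1$ with $e^{-qt_*}\le p$;
2. $\tau>0$ with $(2t_*+1)\tau\le p$;
3. a gate from Lemma 3 for this $\tau$ and $\nu=p/(2t_*(d+1))$, whose total input rate we call $\Lambda$;
4. $\ell\ge1$ with $2t_*\Lambda\rho^\ell\le p$, and a diode on a path of length $\ell$.

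At each $z\in\mathbb Z^d$ place a *unit* consisting of one gate and one diode, with the rates inside the diode multiplied by a large number $S$. Let $g_z$ be the last agent of the gate, $a_z$ the head of the diode, and $b_z$ its other end. Join $g_z$ to $a_z$ at rate $1$. Attach input $j$ of the gate to $b_{z+h_j}$, for $j=0,\dots,d$. All these edges carry ordinary mutual meetings. The network is $d$-periodic, and each $b_z$ meets gates at total rate $\Lambda$.

**Sound blocks.** Fix a convention and start from $\boldsymbol y=\boldsymbol 0$. Extend the clocks and uniforms to negative times, during which nobody makes mistakes and everybody conforms. Put $I_k=[kt_*,(k+1)t_*)$ and $J_k=I_{k-1}\cup I_k$. Call $(z,k)$ *sound* if the following three conditions hold. The hypothetical evolutions in them use the actual clocks and uniforms, the response $\varphi$, and no mistakes.

- **(S1)** No mistake occurs during $J_k$ on an edge incident to unit $z$.
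- **(S2)** The meetings of $g_z$ and $a_z$ in $J_k$ are more than $\tau$ apart from each other and from the start of $J_k$. At each of them, and for each $j$, agent $g_z$ would conform if the gate had been reset to $\boldsymbol 1$ a time $\tau$ earlier, with input $j$ deviating and all other inputs conforming since then.
- **(S3)** In the *test copy* of the diode, $b_z$ conforms at all its meetings with gates during $I_k$. The test copy starts from $\boldsymbol 1$ at the start of $J_k$. At outside meetings it always observes conformity at $a_z$ and deviation at $b_z$.

A union bound shows that (S2) fails with probability at most $(2t_*+1)\tau+2t_*(d+1)\nu\le2p$.

For (S3), condition on the outside meeting times of the diode. Suppose there are $n_1$ at $a_z$ during $I_{k-1}$, and $n_2$ at $b_z$ during $J_k$. Letting $S\to\infty$ is equivalent to stretching the gaps, so we may round the test copy at its outside meetings and also at time $kt_*$.

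In the rounded copy, a meeting at $a_z$ preserves $\boldsymbol 0$ and turns $\boldsymbol 1$ into $\boldsymbol 0$ with probability at least $q-o(1)$. A meeting at $b_z$ turns $\boldsymbol 0$ into $\boldsymbol 1$ with probability at most $\rho^\ell+o(1)$. So the copy is at $\boldsymbol 0$ at time $kt_*$ and before every outside meeting in $I_k$, except with probability at most $(1-q)^{n_1}+n_2\rho^\ell+o(1)$. By bounded convergence, the unconditional failure probability has limit superior at most $e^{-qt_*}+2t_*\Lambda\rho^\ell\le2p$.

We can therefore fix $S$ so that (S3) fails with probability at most $3p$, and so that every belief in the test copy has mean at most $3p$ at time $kt_*$. The second bound then holds throughout $I_k$, because the test copy starts from the largest state.

Finally, choose $\varepsilon_0\le1/2$ so that (S1) fails with probability at most $p$. None of our choices depends on the admissible $F$. The set $A$ of points that are not sound satisfies the hypotheses of Lemma 4, with $6p$ in place of $p$.

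**Deviations are confined to $[A]$.** Monotonicity gives the following implication.

> $(\ast)$ Suppose $(z,k)$ is sound, $t\in I_k$, and deviations have entered gate $z$ through at most one input during $J_k$ before time $t$. Then the diode at $z$ is dominated by its test copy up to time $t$, and $b_z$ does not deviate toward a gate at time $t$.

Indeed, by (S1) and (S2), $g_z$ has conformed at all its meetings with $a_z$ in this period. The test copy already assumes the worst at $b_z$, so (S3) applies.

Call a deviation by $b_z$ toward a gate during $I_k$ *unexplained* if $(z,k)\notin[A]$. In that case $(z,k)$ is sound. By $(\ast)$, two different inputs delivered earlier deviations to gate $z$ during $J_k$. At least one of these is unexplained, since otherwise $(z,k)\in[A]$.

An unexplained deviation thus produces an infinite sequence of meetings at decreasing positive times, each on an input of the unit just reached. Starting from a given unit, the expected number of such sequences of length $n$ in $[0,t]$ is $(\Lambda t)^n/n!$, which tends to zero. So almost surely no deviation is unexplained.

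**The beliefs.** Let $t\in I_k$. If $(z,k)\notin[A]$, the hypothesis of $(\ast)$ holds. Every agent $i$ of the diode at $z$ therefore has

$$\mathbb E\,y_i(t)\le f_d(6p)+3p .$$

For the gate at $z$, suppose that $(z,k)$ is sound, that none of the points $(z+h_j,k)$ and $(z+h_j,k-1)$ lies in $[A]$, and that $g_z$ and $a_z$ do not meet in $[t-\tau,t]$. On that interval the gate is dominated by the evolution in Lemma 3(b). Each of its agents therefore has

$$\mathbb E\,y_i(t)\le6p+2(d+1)f_d(6p)+\tau+\nu .$$

For small $p$ both bounds are at most $\gamma$, for both conventions.

The probability of trusting, $\varepsilon+(1-2\varepsilon)F(x)$, is continuous and nondecreasing. The process is thus Feller and monotone. By the standard argument [23, Section III.2], its laws from $\boldsymbol 1$ and from $\boldsymbol 0$ converge monotonically to stationary distributions. These inherit the two bounds, and so are distinct. ∎

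### F. Proof of Theorem 2

**The rates.** Choose $\rho\in(R,1/\zeta)$, and take $q$ from Lemma 2 with $B=M/(1-\zeta\rho)$. Put

$$\beta=\gamma/20,\qquad n=M\zeta^\ell,\qquad\theta=\beta q/n,\qquad\eta=\rho^{\ell-1}.$$

Since $\zeta\rho<1$, we can fix $\ell\ge2$ with $\eta/\theta\le q/4$. Note also that $n\theta\le q/4$.

Let $O=\{o\}$ in part (i) and $O=\{o,o'\}$ in part (ii). Give every other vertex a parent one step closer to $O$. Call a vertex a *head* if it has a child and its distance to $O$ is a multiple of $\ell$. The vertices of $O$ are heads. The edge from any other head to its parent is a *link*.

Removing the links splits the forest into *cells*. A cell is a tree rooted at a head, with height at most $\ell$, between $2$ and $n$ vertices, and $\sum_v\rho^{|v|}\le B$. It has at most $n$ child cells, each linked to one of its vertices at depth $\ell-1$.

There are finitely many possible shapes of cells. Fix a diode for each shape, and multiply its rates by $S$. Give the links rate $1$ and all remaining edges rate $\delta$. We choose $S$ and $\delta$ below, independently of the graph. This defines the finite set $\mathcal W$.

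**A Lyapunov function.** Fix the convention held near $o$. By monotonicity it suffices to study the process with response $\varphi$. For a cell $H$, let $u_H,\Delta_H,\psi_H$ be the functions of its isolated, unscaled diode, evaluated at its current state $\boldsymbol y_H$.

Let $H_0$ be the cell of $o$. Give each cell $k$ generations below $H_0$ the weight $\lambda_H=\theta^k$, so that generation $k$ has total weight at most $\beta^k$. For $\kappa\in(0,1]$, define

$$V=\sum_H\lambda_H\,(u_H+\kappa\psi_H),$$

where the sum runs over $H_0$ and its descendants. Below, $C$ denotes constants that do not depend on the graph, on $S$, or on $\kappa,\delta\in(0,1]$.

Write $\boldsymbol y^{v,0}$ and $\boldsymbol y^{v,1}$ for the state after $v$ observes conformity or deviation, respectively. In a cell with head $a$, for every vertex $v$ and every vertex $b$ at depth $\ell-1$,

$$\begin{aligned}
|\boldsymbol y|&\le C(u+\Delta), & \varphi(y_v)&\le u+C\Delta,\\
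u(\boldsymbol y^{a,0})&\le(1-q)u+C\Delta,\qquad & u(\boldsymbol y^{b,1})&\le u+\eta+C\Delta .
\end{aligned}\tag{5}$$

If $\Delta=|\boldsymbol y|$, these follow from the Lipschitz bounds on $\varphi$ and $u$, together with $u(\alpha\boldsymbol e_b)\le\eta$. If $\Delta=|\boldsymbol 1-\boldsymbol y|$, they follow from $1\le u+L\Delta/\alpha$ and $u(\boldsymbol y^{a,0})\le u(\boldsymbol 1-\alpha\boldsymbol e_a)\le1-q$.

**Its drift.** Let $\mathcal L$ be the generator. There are four contributions to $\mathcal LV$.

*Diode edges.* By the Markov property, the generator of an isolated diode sends $u$ to $0$ and $\psi$ to $-\Delta$. These edges contribute $-S\kappa\sum_H\lambda_H\Delta_H$.

*Links acting on $u$.* Consider a link from a parent cell $P$ to a child cell $H$. By (5), the expected changes of $u_H$ and $u_P$ at a meeting are at most, respectively,

$$u_P-qu_H+C(\Delta_P+\Delta_H)\qquad\text{and}\qquad\eta u_H+C(\Delta_P+\Delta_H).$$

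*Links acting on $\psi$, and edges of rate $\delta$.* Consider a meeting between cells $H$ and $H'$ in the sum, possibly equal. Afterwards the mean of $|\boldsymbol y_H|$ is at most $C(|\boldsymbol y_H|+|\boldsymbol y_{H'}|)$. By Lemma 1 and (5), the expected increases of $u_H$ and $\psi_H$ are at most $C(u_H+\Delta_H+u_{H'}+\Delta_{H'})$. Adjacent cells differ by at most one generation, and each cell has boundedly many edges. These terms contribute at most $C(\kappa+\delta)\sum_H\lambda_H(u_H+\Delta_H)$.

*Edges to descendants of $o'$.* These occur only in part (ii). Such an edge starts at distance at least $r/2-1$ from $o$, and so in generation at least $r/(2\ell)-2$. Together they contribute at most $E:=C\beta^{r/(2\ell)}$. In part (i) put $E=0$.

Adding the four contributions gives

$$\begin{aligned}
\mathcal LV\le{}&\Big(-q+\frac\eta\theta+n\theta\Big)\sum_{H\ne H_0}\lambda_Hu_H+n\theta\,u_{H_0}\\
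&+C(\kappa+\delta)\sum_H\lambda_Hu_H+(C-S\kappa)\sum_H\lambda_H\Delta_H+E .
\end{aligned}$$

The first coefficient is at most $-q/2$. Choose $\kappa$ and $\delta$ so that $C(\kappa+\delta)\le q/4$ and $\kappa\psi\le1$ for every shape. While $u_{H_0}<1/2$, Lemma 1(a) gives $u_{H_0}\le L\Delta_{H_0}/\alpha$. Taking $S$ large therefore yields

$$\mathcal LV\le-\frac q4\sum_H\lambda_H(u_H+\Delta_H)+E\qquad\text{while }u_{H_0}<1/2. \tag{6}$$

**Stopping.** Let $\sigma$ be the first time that $u_{H_0}\ge1/2$. Initially $V\le Cn\xi+2\beta/(1-\beta)$. Choose $\xi\in(0,\alpha)$ so that this is at most $\gamma/4$ and $Ln\xi/\alpha<1/2$.

Dynkin's formula applies also on infinite graphs, since the rates are bounded and $V$ is a sum of bounded local functions with summable weights. As $V\ge u_{H_0}$, inequality (6) gives

$$\mathbb P(\sigma\le t)\le2\,\mathbb EV(t\wedge\sigma)\le\gamma/2+2Et. \tag{7}$$

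In part (i), it follows that $\mathbb P(\sigma=\infty)\ge1-\gamma/2$. By (5) and (6), we also have $\mathbb E\int_0^\sigma|\boldsymbol y_H(t)|\,dt<\infty$ for every cell. Agent $i$ deviates at a rate bounded by a constant times $y_i$. So almost surely each agent deviates only finitely often before $\sigma$, which proves (i).

In part (ii), the beliefs in $H_0$ cannot all be within $\xi$ of the opposite convention before time $\sigma$. That would force $u_{H_0}\ge1-Ln\xi/\alpha>1/2$. Apply (7) to trust at $o$ and to doubt at $o'$, and add the two bounds. This proves (ii), with $c=\log(1/\beta)/(2\ell)$. ∎

## IV. Illustration for a family of games

Consider

$$F_\omega(x)=\frac{x^2}{x^2+\omega(1-x)^2},\qquad 1/\Omega\le\omega\le\Omega ,$$

where $\Omega\ge1$. Here the ratio of the gains from coordinating on doubt and on trust is log-logistic. Doubt is the best reply to even odds in a fraction $\omega/(1+\omega)$ of the payoff draws.

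Take $F_-=F_\Omega$ and $F_+=F_{1/\Omega}$. Both responses equal $\varphi=F_{1/\Omega}$, and $\varphi(y)\le2\Omega y^2$. Hence $R\le2\Omega\alpha$, and Assumption 1 holds for $\alpha<1/(2\Omega)$.

The random sum defining $G$ has mean $m$ and variance at most $\alpha m$. This gives

$$G(m)\le2\Omega m(m+\alpha),\qquad|G(m)-\varphi(m)|\le L\sqrt\alpha .$$

Also $\varphi(m)<m$ for $0<m<1/(1+\Omega)$. Using the first bound near zero and the second elsewhere, we see that (2) holds for any $d>\Omega$ once $\alpha$ is small enough.

With $\Omega=1.9$ and small $\alpha$, one two-dimensional network sustains both conventions for all games in the family in which doubt is risk dominant in between 35% and 65% of draws. With $\Omega=99$ and $\alpha<1/198$, Theorem 2(i) gives a line of agents through which a bounded group spreads trust with high probability, although doubt is risk dominant in 99% of draws.

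Some stability assumption is necessary in Theorem 1. Suppose $F(x)\ge x$ and $\varepsilon>0$, and take a translation-invariant stationary distribution on a periodic network. Let $m$ be the mean belief over one period, with agents weighted by their total meeting rates. Stationarity and the symmetry of the rates show that $m$ is also the weighted probability of trusting. Thus $m\ge\varepsilon+(1-2\varepsilon)m$, so $m\ge1/2$, and the low-trust state of Theorem 1 cannot exist. The case $F(x)\le x$ is symmetric. The family $F(x)=x^r$ simulated in [1] is of this kind, so our results are consistent with those simulations.

## V. Conclusion

Under Assumption 1, the payoffs alone do not determine the long-run convention of a locally interacting population. On suitable periodic networks, history decides permanently, despite rare mistakes and across a prescribed band of payoffs. On any graph of slow enough growth, suitable rates let a bounded group decide, and other rates delay consensus for a time exponential in the diameter. A description of the convergence time must therefore take account of how often neighbors meet, even when all rates are bounded above and below.

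These are existence results. Our rates are widely separated, and we have not tried to optimize them. We do not know how much of the effect survives with equal rates or with independent random rates. We also do not know whether the dimension in Theorem 1 must grow with the risk advantage, or whether two dimensions always suffice.
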